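# On the Role of Depth in Prompt-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

On the contextual mixture model of Oymak, Rawat, Soltanolkotabi and Thrampoulidis, one layer of prompt-attention improves on a linear classifier by a factor $e^{Q^2/4}$, where $Q$ is the context strength. With $T$ tokens and constant $Q$, it therefore needs a label signal of order $T^{-1/2}$. We ask how many layers it takes to classify a signal that is $G$ times weaker, when the token dimension is proportional to $T$. (1) Below an explicit threshold on the dimension, every network with fewer than about $\sqrt{\log G}$ layers is at chance level. This holds for prompts of any norm, arbitrary computation between layers, and any readout. (2) On an explicit range of dimensions below the threshold, about $\sqrt{\log G}$ layers suffice. The optimal gain of $L$ layers is then $\exp(L^{2+o(1)})$, although no query can single out the relevant tokens. (3) The threshold is exact: above it, $\log^*T+O(1)$ layers suffice.

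## 1 Introduction

Oymak et al. [19] isolated the contribution of a soft prompt to an attention layer and called it *prompt-attention*. In their core data model, a fraction $\zeta$ of the $T$ tokens carry a context vector of norm $Q$ and a label signal of norm $W$. The other tokens are Gaussian noise. With both vectors known, their tuned one-layer classifier has limiting error

$$\mathcal Q\big(e^{Q^2/4}\,\mathrm{rate}_{\rm lin}\big),\qquad \mathrm{rate}_{\rm lin}=\zeta W\sqrt{T/(1-\zeta)},$$

where $\mathcal Q$ is the Gaussian tail function. For constant $Q$, this is chance level once $W\ll T^{-1/2}$. Their experiments show attention sharpening from layer to layer, and deeper architectures are the first direction that they leave open. This raises our question:

> *How far below the one-layer limit can depth go, and how many layers does it take?*

Depth can help because a later prompt can adapt to the noise in the current input. This matters when the dimension $d$ is comparable to $T$, as in their vision experiments (256 patches of dimension 192).

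**Contributions.** Let $\gamma$ be the ratio of $d$ to the number of irrelevant tokens, and let $\kappa(Q)$ be the threshold (2) below. For $W=T^{-1/2-\epsilon}$ with any fixed $\epsilon>0$, we prove the following.

| Regime | Layers needed for vanishing error |
|---|---|
| $\gamma>\kappa(Q)$ | at most $\log^*T+O(1)$ |
| $\mathcal Q(Q)<\gamma<\kappa(Q)$ | $(\log T)^{1/2+o(1)}$ |
| $\gamma\le \mathcal Q(Q)$, $\gamma<\kappa(Q)$ | between $(\log T)^{1/2-o(1)}$ and $(\log T)^{K/(K+1)+o(1)}$, where $K=\lfloor\mathcal Q(Q)/\gamma\rfloor+1$ |

- The main result is the lower bound in the last two rows. It is information-theoretic: with fewer layers, the attention outputs have almost the same law under both labels.
- The matching construction cancels noise tokens that cannot be outscored. It shows that classification does not require attending to the relevant tokens.
- The first row shows that the hypothesis of the lower bound cannot be weakened.

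**Related works.** Sharp analyses of related sparse-token tasks concern one layer [2, 17]. Benefits of depth for in-context learning are studied in [3, 21]. The depth lower bound of [10] uses communication complexity and worst-case inputs. Ours concerns Gaussian inputs and places no limit on memory. We know of no earlier depth lower bound on the model of [19].

The function $\kappa$ is the separability threshold for Gaussian mixtures of Deng, Kammoun and Thrampoulidis [12], following [8, 11]. Lower bounds for a constant number of first-order iterations appear in [9], and we use the Gaussian conditioning method of that literature [5]. The two-sided deformation in Appendix A comes from Pfister's proof of the Mermin–Wagner theorem [20]. Repairing constraints with fresh coordinates is due to Kim and Roche [16]. Iterated-logarithm counts of matrix products appear for the binary perceptron in [24], and we claim no novelty for that mechanism. Our main results concern the regime in which the corresponding perceptron problem has no solution.

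## 2 Problem setting

### 2.1 Contextual data model

We use the core model of [19] with Gaussian noise. The label $y\in\{\pm1\}$ is uniform, and $X\in\mathbb R^{T\times d}$ has rows $x_t$.

- The $\zeta T$ relevant tokens equal $q_\star+yw_\star$, where $q_\star\perp w_\star$, $\|q_\star\|=Q$ and $\|w_\star\|=W$.
- The $n=(1-\zeta)T$ irrelevant tokens $z_1,\dots,z_n$ are i.i.d. $\mathcal N(0,I_d)$.

### 2.2 Deep prompt-attention

With $\phi$ the softmax, layer $l$ submits a prompt $q_l\in\mathbb R^d$ and receives

$$o_l=\Big(X^\top\phi(Xq_l),\ \log\sum_t e^{q_l\cdot x_t}\Big)+\varsigma\,\mathcal N(0,I_{d+1}),\qquad \varsigma=e^{-(\log T)^3}.\tag{1}$$

In a *network of depth $L$*, each $q_l$ is an arbitrary measurable function of $o_1,\dots,o_{l-1}$. The prediction is an arbitrary measurable function of $o_1,\dots,o_L$. These functions may depend on $q_\star$ and $w_\star$.

This covers residual streams, MLPs and normalization layers acting on the prompts. As in latent cross-attention [14], the tokens are not updated. A layer with several prompts or heads can be run one query at a time, so our lower bound applies to the total number of queries.

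The second output in (1) is revealed by the attention paid to one known extra key, such as an unmasked prompt. It strengthens the lower bound, and our constructions use it. The perturbation $\varsigma$ models finite precision and is smaller than every inverse polynomial.

### 2.3 Assumptions and notations

We let $T\to\infty$ with $\zeta\in(0,1)$ and $Q\ge0$ fixed, and $d/n\to\gamma\in(0,\infty)$. The required *gain* is $G=1/(W\sqrt T)$. We assume

$$(\log\log T)^3\le\log G\le C_0\log T.$$

For independent standard normals $g,h$, set

$$\kappa(Q)=\min_{\alpha\in\mathbb R}\mathbb E\big(g+\alpha(h-Q)\big)_+^2.\tag{2}$$

Bars denote unit vectors. If $Q=0$, then $\bar q_\star$ is any unit vector orthogonal to $w_\star$. Constants $c,C$ may depend on $(\gamma,Q,\zeta,C_0)$. "W.h.p." means with probability $1-o(1)$, and $\log^*$ is the iterated logarithm.

## 3 The depth needed for weak signals

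**Theorem 1 (Lower bound).** *Suppose $\gamma<\kappa(Q)$. There is $c>0$ such that every network of depth*

$$L\le c\sqrt{\log G/\log\log G}$$

*has classification error at least $1/2-o(1)$.*

**Theorem 2 (Construction).** *Let $\gamma>0$ and $K=\lfloor\mathcal Q(Q)/\gamma\rfloor+1$. Some network of depth*

$$O\big((\log G)^{K/(K+1)}(\log\log G)^2\big)$$

*has classification error $o(1)$.*

**Corollary 1 (Optimal depth).** *For every $Q>0$, the interval $\mathcal Q(Q)<\gamma<\kappa(Q)$ is nonempty. On it, the least depth with vanishing error is $(\log G)^{1/2+o(1)}$.*

*Proof.* Here $K=1$, so the two theorems match. At the minimizer in (2), $U=g+\alpha(h-Q)$ satisfies $\mathbb E[U_+(h-Q)]=0$. Gaussian integration by parts gives

$$\kappa(Q)=\mathbb E[U_+g]=\mathbb P(U>0)=\mathcal Q\big(\alpha Q/\sqrt{1+\alpha^2}\big)>\mathcal Q(Q).\qquad\square$$

For $Q=1$, the interval is approximately $(0.159,\,0.270)$.

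**Theorem 3 (The threshold is exact).** *If $\gamma>\kappa(Q)$, some network of depth $\log^*T+O(1)$ has classification error $o(1)$.*

When $\gamma<\kappa(Q)$, every query spends a constant share of its attention on noise (Lemma 1). The construction works around this in two stages. About $L$ layers find a hyperplane that misses the relevant token and passes within roughly $e^{-L}$ of every competing noise token. Another $L$ layers apply a weight that vanishes to order $L$ on this hyperplane. The product of the two effects is $e^{-L^2}$.

The lower bound shows that this is essentially the best possible. After $L$ queries the tokens still have bounded density in the span of the prompts, so a sum of $O(L)$ exponentials cannot be much smaller than this on most of them. We turn that fact into a small deformation of the noise which imitates a change of label.

## Discussion

We have determined the optimal depth exponent on an explicit range of dimensions, and located the exact point where the required depth drops from polylogarithmic to at most iterated-logarithmic. For $\gamma\le\mathcal Q(Q)$ our two exponents do not match. The constructions use large weights and the noiseless relevant tokens of [19], and we make no claim that gradient descent finds them. It would also be interesting to extend Theorem 1 to networks that update the tokens.

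## References

1. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
2. N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.
3. N. Barnfield, S. Sen, P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872.
4. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
5. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
6. P. Borwein, T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. reine angew. Math.*, 1996.
7. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
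8. E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.
9. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.
10. L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
11. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
12. Z. Deng, A. Kammoun, C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.
13. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
14. A. Jaegle et al. Perceiver: General perception with iterative attention. ICML 2021.
15. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
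16. J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *JCSS*, 1998.
17. P. Marion, R. Berthier, G. Biau, C. Boyer. Attention layers provably solve single-location regression. ICLR 2025.
18. F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
19. S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. arXiv:2306.03435.
20. C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 1981.
21. R. Raj, G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694.
22. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. COLT 2015.
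23. G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.
24. Query complexity and noise sensitivity share a threshold in the binary perceptron. arXiv:2612.24697.

## A Proof of the lower bound (Theorem 1)

The cited results that we use are stated in Appendix C. Adding dummy layers, take $L=\lfloor c\sqrt{\log G/\log\log G}\rfloor$, so that $L\ge\log\log T$. Put

$$D=L+2,\qquad A=\exp(C_2L^2\log L),$$

where $C_2$ is a large constant. We choose $c$ last, so that $A\le T^{0.01}$ and each of the finitely many powers $A^C$ below is at most $G$.

Let $\mathbb P_\theta$ be the law in which the relevant tokens equal $x_\theta=q_\star+\theta\bar w_\star$. The two labels correspond to $\theta=\pm W$. Let $Z$ be the $n\times d$ matrix of irrelevant tokens. W.h.p. $\|Z\|_{\rm op}\le C\sqrt n$.

### A.1 The context is surrounded by noise

The following is a quantitative form of the non-separability result of [12].

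**Lemma 1.** *If $\gamma<\kappa(Q)$, there is $\beta>0$ such that, w.h.p., every unit vector $u$ has at least $\beta n$ indices $t$ with $u\cdot(z_t-q_\star)\ge\beta$.*

*Proof.* Write $u=\alpha\bar q_\star+v$ with $v\perp\bar q_\star$, and let $\Delta_t=u\cdot(z_t-q_\star)$. Put $U_\alpha=\sqrt{1-\alpha^2}\,g+\alpha(h-Q)$. By (2), the continuous function

$$\|(U_\alpha)_+\|_{L^2}-\sqrt{(1-\alpha^2)\gamma}$$

is positive on $[-1,1]$. Call its minimum $3c_1$. Choose $M$ so that truncating $(U_\alpha)_+$ at $M$ lowers its norm by at most $c_1$, for all $\alpha$.

Condition on $Z\bar q_\star$, and apply Fact 1 to $\min_u\max_b b\cdot\Delta$, where $b\in[0,M/c_1]^n$ and $\|b\|\le\sqrt n$. In the auxiliary problem, take $b$ of norm $\sqrt n$ and proportional to the truncated samples of $(U_\alpha)_+$. By the law of large numbers, uniformly in $\alpha$, this choice is feasible and has value at least $(2c_1-o(1))n$.

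Hence w.h.p. $\sum_t(\Delta_t)_+\ge c_1^2n/M$ for every $u$. Since $\|\Delta\|\le C\sqrt n$, Cauchy–Schwarz gives the claim for small $\beta$. $\square$

### A.2 Adaptive prompts cannot concentrate the tokens

Set $e_1=\bar w_\star$ and $e_2=\bar q_\star$. As the prompts arrive, extend these to an orthonormal family with $q_l\in\operatorname{span}(e_1,\dots,e_{l+2})$. Identify the final span with $\mathbb R^D$. Let $\xi_t\in\mathbb R^D$ be the projection of $z_t$ on it, and let $Y\in\mathbb R^{n\times(d-D)}$ hold the remaining coordinates.

**Lemma 2.** *Under $\mathbb P_0$, w.h.p.,*

$$\tfrac1n\#\{t:\xi_t\in S\}\le\operatorname{vol}(S)+n^{-1/3}\tag{3}$$

*for all sets $S=\{\xi\in I:|f(\xi)|\le s\}$. Here $I$ is an axis-parallel cube, $s\ge0$, and $f$ is a sum of $L+1$ terms, each an affine function times an exponential.*

*Proof.* Let $a_l=(e^{q_l\cdot z_t})_{t\le n}$. After layer $l$, reveal $Ze_1,\dots,Ze_{l+2}$, the vectors $Z^\top a_1,\dots,Z^\top a_l$, and the output perturbations so far. These determine $e_{l+3}$.

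Each revealed quantity is linear in $Z$, with coefficients determined by earlier ones. Conditionally, the component of $Ze_{l+3}$ orthogonal to $a_1,\dots,a_l$ is therefore standard Gaussian in that subspace. Complete it with an independent Gaussian in $\operatorname{span}(a_1,\dots,a_l)$. This yields i.i.d. vectors $g_t\sim\mathcal N(0,I_D)$ and random coefficients $c_{jl}$ with

$$\xi_{t,j}=g_{t,j}+\sum_{l\le j-3}c_{jl}\,e^{q_l\cdot\xi_t}.$$

The sum involves only coordinates before the $j$th. So $\xi_t=\Theta(g_t)$ for a triangular, volume-preserving bijection $\Theta$.

As all parameters of $\Theta$ and $S$ vary, membership in $\Theta^{-1}(S)$ is decided with $\operatorname{poly}(L)$ parameters and operations. By Fact 2, these sets have VC dimension $\operatorname{poly}(L)$. By the VC inequality, w.h.p. the empirical measure of the $g_t$ is within $n^{-1/3}$ of the Gaussian measure on all of them. The Gaussian density is at most 1, so $\Theta^{-1}(S)$ has Gaussian measure at most $\operatorname{vol}(S)$. $\square$

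### A.3 Two inequalities for exponential sums

**Lemma 3.** *Let $f$ be a locally uniform limit of sums of $N$ real exponentials on $\mathbb R^D$.*

*(a) Suppose their frequencies have norm at most $2\Lambda$. If $I$ is a cube of diameter at most $1/\Lambda$ and $S\subset I$ has positive volume, then*

$$\sup_I|f|\le\big(CD\operatorname{vol}I/\operatorname{vol}S\big)^N\sup_S|f|.$$

*(b) Suppose $|f|\le1$ on the balls of radius $\rho\le1$ around the points of a finite set of diameter at most $R'$, where $R'\ge1$. On the convex hull of that set,*

$$|f|\le(CNR'D/\rho)^{N\lceil\log_2(D+1)\rceil}.$$

*Proof.* It suffices to treat exact sums.

(a) We argue as in [7]. Take polar coordinates around a maximizer of $|f|$ in $I$. Along some ray, $S$ occupies a fraction at least $\operatorname{vol}S/(D\operatorname{vol}I)$ of the chord in $I$. Apply Fact 3 to that chord.

(b) First suppose $|f|\le1$ on two balls of radius $r\le1$ whose centers are at most $R'$ apart. Let $x$ be within $r/2$ of the segment joining the centers. Sample $f$ on the parallel line through $x$ with spacing $r/(2N)$. This gives a sequence $f_0(1),\dots,f_0(J)$ which includes $f(x)$, has $J\le CNR'/r$, and has its first and last $N$ entries bounded by 1.

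The sequence is a combination of $N$ geometric sequences with ratios $\lambda_i>0$. Define

$$f_i(j)=\frac{f_{i-1}(j+1)-\lambda_if_{i-1}(j)}{1+\lambda_i}.$$

Then $f_N=0$, and for $i<N$ the two end entries of $f_i$ are bounded by 1. Solve for $f_{i-1}$ forwards if $\lambda_i\le1$, and backwards otherwise. In both cases $\|f_{i-1}\|_\infty\le1+2J\|f_i\|_\infty$. Thus $|f(x)|\le(2J+1)^N$.

By Carathéodory's theorem, each point of the hull is a convex combination of $D+1$ points of the set. Merge these in pairs over $\lceil\log_2(D+1)\rceil$ rounds, halving the radius in each round. $\square$

### A.4 Choosing the tokens to move

Fix a transcript $o=(o_1,\dots,o_L)$, which fixes the prompts and the coordinates. With $C_1$ large, set

$$R=C\sqrt D,\qquad \mu=e^{-C_1D},\qquad\Lambda=(\log T)^4/\mu,\qquad\rho=1/(10\sqrt D\,\Lambda).$$

Let $\mathcal F$ be the span of the affine functions and of their products with those $e^{q_l\cdot\xi}$ for which $\|q_l\|\le\Lambda$. It is closed under differentiation. Writing affine factors as difference quotients shows that Lemma 3 applies to its elements with $N=2L+2$.

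Consider the grid cubes $I$ of side $\rho$ that meet the ball of radius $R$ about the origin. The ball of radius $2R$ has volume and surface area at most $C^D$, so there are at most $(C/\rho)^D$ such cubes. Write $2I$ and $4I$ for concentric dilates. Choose a smooth $\psi_I$ with values in $[0,1]$, equal to 1 on $I$ and supported in $2I$, with $|\partial_1^j\psi_I|\le C\rho^{-j}$ for $j\le2$. Put $m_I=\frac1n\sum_t\psi_I(\xi_t)$.

Call $I$ *heavy* if $m_I\ge\nu\mu\rho^D$. We fix $\nu\in[1,2]$ so that, w.h.p. under $\mathbb P_0$,

$$|m_I-\nu\mu\rho^D|>T^{-0.4}\quad\text{for all }I.\tag{4}$$

Such a $\nu$ exists because a uniformly random one violates (4) with probability at most $2A^2T^{-0.4}$.

Let $\mathcal C$ be the convex hull of the centers of the heavy cubes. Call a heavy cube *inner* if its center is at distance at least $2\mu$ from the complement of $\mathcal C$. Define

$$\chi=\sum_{I\text{ inner}}\psi_I,\qquad\Omega=\operatorname{supp}\chi\cup\{x_\theta:|\theta|\le W\},\qquad\|f\|_\chi^2=\frac1n\sum_t\chi(\xi_t)f(\xi_t)^2.$$

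Call $Z$ *good for $o$* if $\|Z\|_{\rm op}\le C\sqrt n$, the conclusions of Lemmas 1 and 2 hold, and (4) holds. This happens w.h.p. under $\mathbb P_0$.

**Lemma 4.** *Let $Z$ be good.*

*(a) For every unit $u\in\mathbb R^D$, some token satisfies $u\cdot\xi_t\ge\max_{\xi\in\Omega}u\cdot\xi+\mu$.*

*(b) For $f\in\mathcal F$ and $j\le2$, we have $\sup_\Omega|\partial_1^jf|\le A\|f\|_\chi$.*

*Proof.* We first count the tokens that are not in inner cubes.

- Since $\frac1n\sum_t\|\xi_t\|^2\le CD$, a fraction at most $\beta/4$ lie outside radius $R$.
- Cubes that are not heavy hold a fraction at most $2\mu C^D\le\beta/4$.
- Heavy cubes that are not inner lie within $3\mu$ of $\partial\mathcal C$. By monotonicity of surface area for convex sets, this region has volume at most $6\mu C^D$. By (3), each cube holds a fraction at most $2\rho^D$. So these cubes hold a fraction at most $\beta/4$.

By Lemma 1, every halfspace $\{u\cdot(\xi-q_\star)\ge\beta\}$ therefore meets an inner cube. Hence the convex hull of the inner centers contains the ball of radius $\beta/2$ around $q_\star$.

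(a) Every point of $\Omega$ is within $\rho\sqrt D$ of that hull. In direction $u$, some heavy center exceeds all inner centers by $2\mu$, and a token lies within $\rho\sqrt D$ of this center. Finally, $2\rho\sqrt D\le\mu$.

(b) Let $I$ be inner and $M=\sup_{4I}|f|$, which we may assume is positive. By Lemma 3(a), the set $\{\xi\in2I:|f|\le e^{-CL^2}M\}$ has volume at most $\mu\rho^D/4$. By (3), it holds a fraction at most $\mu\rho^D/2$ of the tokens. Since $m_I\ge\mu\rho^D$,

$$\|f\|_\chi^2\ge\tfrac12\mu\rho^De^{-2CL^2}M^2.$$

As $\log(1/\rho)=O(L)$, this gives $\sup_{4I}|f|\le e^{C'L^2}\|f\|_\chi$.

Lemma 3(b) extends the bound to the ball around $q_\star$, at the cost of a factor $e^{CL^2\log L}$. Fact 4 then bounds the first two derivatives on $\Omega$. $\square$

### A.5 Hiding the label in the noise

Let $O(Z,\theta)$ be the unperturbed outputs (1) for the prompts fixed by $o$. Let $\varphi$ be the standard Gaussian density of $Z$.

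**Lemma 5.** *For each $o$ there are injective maps $\Psi_\pm$ on the good set, piecewise restrictions of diffeomorphisms with Jacobians $J_\pm$, such that*

$$\|O(\Psi_\pm Z,\pm W)-O(Z,0)\|\le\varsigma T^{-2},\tag{5}$$

$$\varphi(\Psi_+Z)J_+(Z)\cdot\varphi(\Psi_-Z)J_-(Z)\ge e^{-1/G}\varphi(Z)^2.\tag{6}$$

*Proof.* Fix the set of heavy cubes, and hence $\chi$. Let $\Phi$ be a column vector of basis functions of $\mathcal F$, and let $\mathsf M=\frac1n\sum_t\chi(\xi_t)\Phi(\xi_t)\Phi(\xi_t)^\top$. With $\theta$ as time, run the flow

$$\dot\xi_t=V_te_1,\qquad \dot Y=BY,$$

where

$$V_t=-\frac{\zeta T}n\,\chi(\xi_t)\Phi(\xi_t)^\top\mathsf M^{-1}\Phi(x_\theta),\qquad B_{tt'}=-\frac1n\,\chi(\xi_t)\Phi(\xi_t)^\top\mathsf M^{-1}\partial_1\Phi(\xi_{t'})\,V_{t'}.$$

Let $\Psi_\pm$ be the maps from time 0 to time $\pm W$. Tokens with $\chi(\xi_t)=0$ do not move, and the others stay in $\operatorname{supp}\chi$.

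**Size of the flow.** The vector field does not depend on the basis, so choose one with $\mathsf M=I$ at time 0. By Lemma 4(b), $\Phi$, $\partial_1\Phi$ and $\partial_1^2\Phi$ have norm at most $A$ on $\Omega$. The same bound holds for $\chi$, its first two $\partial_1$ derivatives, and $\|\xi\|$.

Call a quantity *tame* if it is at most $A^C$. While $\mathsf M\succeq I/2$, all $V_t$ are tame, and hence so is $\dot{\mathsf M}$. Since $WA^C\le T^{-1/2}$, the flow exists and keeps $\mathsf M\succeq I/2$ for $|\theta|\le W$.

Differentiating the formulas shows that $\dot V_t$, $\partial V_t/\partial\xi_{t,1}$ and the time derivative of the latter are tame. Also, $B=n^{-1}U_1U_2^\top$, where the $n$ rows of each $U_i$ and their time derivatives have tame norms. So $B$ and $\dot B$ have tame nuclear norms. In particular $\|Y\|_{\rm op}\le C\sqrt T$ throughout.

**Injectivity.** Each $m_I$ changes by at most $T^{-1/2}$. By (4), the flow preserves the set of heavy cubes. Configurations with different heavy sets thus have different images. For a fixed heavy set, the flow is a diffeomorphism onto its image.

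**Proof of (5).** By construction, $\sum_tV_tf(\xi_t)+\zeta Tf(x_\theta)=0$ for all $f\in\mathcal F$. Apply this to $\partial_1f$, and use the definition of $B$. We find that

$$\sum_tf(\xi_t)+\zeta Tf(x_\theta)\qquad\text{and}\qquad\sum_tf(\xi_t)Y_t$$

are constant in time for every $f\in\mathcal F$. So layers with $\|q_l\|\le\Lambda$ have exactly constant outputs.

Suppose $\|q_l\|>\Lambda$. The token in Lemma 4(a), for $u=\bar q_l$, does not move. It outscores every moving token, including the relevant ones, by $\Lambda\mu=(\log T)^4$. So this layer's output changes by at most $T^Ce^{-(\log T)^4}$. This proves (5).

**Proof of (6).** Let $\mathcal E(\theta)$ be the log-Jacobian of the flow minus $\frac12\|Z(\theta)\|_F^2$. By Liouville's formula,

$$\mathcal E'=\sum_t\frac{\partial V_t}{\partial\xi_{t,1}}+(d-D)\operatorname{tr}B-\sum_t\xi_{t,1}V_t-\operatorname{tr}(Y^\top BY).$$

By the bounds above, each of the four terms has time derivative at most $TA^C$ in absolute value. For the last term, use the nuclear norm bounds and $\|Y\|_{\rm op}^2\le CT$. Hence

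$$\mathcal E(W)+\mathcal E(-W)-2\mathcal E(0)\ge-TW^2A^C=-A^C/G^2\ge-1/G.\qquad\square$$

### A.6 Finishing the proof

Let $\varphi_\varsigma$ be the density of the output perturbations. Each prompt is a function of earlier outputs, so under $\mathbb P_\theta$ the transcript has density

$$p_\theta(o)=\int\varphi(Z)\,\varphi_\varsigma\big(o-O(Z,\theta)\big)\,dZ.$$

Let $\mathcal G(o)$ consist of the good $Z$ with $\|o-O(Z,0)\|\le T\varsigma$. Then $\mathbb P_0(Z\in\mathcal G(o))\to1$. On $\mathcal G(o)$, a change of the size in (5) multiplies $\varphi_\varsigma$ by $1+O(1/T)$. Changing variables,

$$p_{\pm W}(o)\ge(1-o(1))\int_{\mathcal G(o)}\varphi(\Psi_\pm Z)J_\pm(Z)\,\varphi_\varsigma\big(o-O(Z,0)\big)\,dZ.$$

By Cauchy–Schwarz and (6),

$$\int\sqrt{p_W\,p_{-W}}\;do\ge(1-o(1))\,\mathbb P_0\big(Z\in\mathcal G(o)\big)\longrightarrow1.$$

The total variation distance between the two transcript laws thus tends to zero. Every readout has error at least $1/2-o(1)$. $\square$

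## B Proofs of the constructions (Theorems 2 and 3)

### B.1 Basic operations

All prompts will be orthogonal to $w_\star$. Split the coordinates orthogonal to $q_\star,w_\star$ into blocks. In this appendix $Z$ denotes one block of the noise matrix. A block is *fresh* if the computation so far has not used it. Relevant tokens vanish on every block.

The two outputs of a layer give $\sum_te^{q\cdot x_t}x_t$. Finite differences then give, in $O(1)$ layers, the vector $Z^\top a$ for

$$a_t=e^{q\cdot z_t-s}P(v_1\cdot z_t,\dots,v_r\cdot z_t).$$

Here $P$ is any fixed polynomial, and $q,s,v_i$ are already known. When $P=1$, one layer is enough.

We analyze these operations as if they were exact. On the events considered, all vectors, coefficients and weights are bounded by $T^{O(1)}$. With difference step $e^{-(\log T)^{5/2}}$, each operation has error at most $e^{-(\log T)^{2.4}}$, including the perturbation in (1). There are $O(\log T)$ operations, each locally $T^{O(1)}$-Lipschitz. The accumulated error is thus smaller than every inverse polynomial, while our final margins are at least $T^{-O(1)}$.

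We use one consequence of rotation invariance. Let $Z$ be a fresh block with $d'\ge\sqrt T$ columns, and let $a\ge0$ be a nonzero vector independent of it. With $\varrho=\|Z^\top\bar a\|$,

$$ZZ^\top a=(\varrho^2+\varrho\,\bar a\cdot g)\,a-\varrho\|a\|g$$

for a standard Gaussian vector $g\in\mathbb R^n$. With probability $1-O(T^{-2})$, therefore,

$$\frac2{d'}ZZ^\top a\ge a-\frac{3\|a\|}{\sqrt{d'}}\,g_+\ \text{ entrywise},\qquad\Big\|\frac2{d'}Z^\top a\Big\|\le\frac{3\|a\|}{\sqrt{d'}}.\tag{7}$$

### B.2 Clipping the scores

**Lemma 6.** *Fix $\delta,\eta>0$, and let $Q_1$ be sufficiently large in terms of them. Suppose a computed prompt $p$ and constants $H$ and $b_1\ge1$ satisfy, w.h.p. and with $l=1$,*

$$b_l(z_t\cdot p-H)\le\tfrac12Q_l\big((g_t)_+-Q_l\big)\quad\text{for all }t,\tag{8}$$

*where $g$ is a standard Gaussian vector. With $\delta n$ fresh coordinates and $\log^*T+O(1)$ layers, we can change $p$ by a vector of norm at most $\eta$ in those coordinates so that, w.h.p., $z_t\cdot p\le H-1/T$ for all $t$.*

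*Proof.* Set

$$d_l=\lfloor2^{-l}\delta n\rfloor,\qquad Q_{l+1}=\tfrac14\sqrt{2^{-l}\delta}\;e^{Q_l^2/8},\qquad b_{l+1}=\tfrac12Q_{l+1}^2b_l.$$

For large $Q_1$, we have $Q_{l+1}\ge e^{Q_l}$ for all $l$.

Suppose (8) holds at stage $l$. Call its left side $s_t$, and put $a_t=e^{s_t}$. Then $\|a\|^2$ is bounded by a sum of $n$ i.i.d. variables of mean at most $\frac32e^{-Q_l^2/2}$. So w.h.p. $\|a\|^2\le ne^{-Q_l^2/4}$ at all stages. For each fixed $l$ this follows from the law of large numbers, and Markov's inequality bounds the failure probabilities by a summable sequence.

Take a fresh block $Z$ with $d_l$ columns, and subtract $2Z^\top a/(b_ld_l)$ from $p$. By (7) and $s-e^s\le-1$, the new prompt satisfies

$$b_l(z_t\cdot p-H)\le-1+(g'_t)_+/Q_{l+1}$$

for a standard Gaussian $g'$. This is (8) at stage $l+1$. The step has norm at most $1/Q_{l+1}$, and these norms sum to at most $\eta$.

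Stop when $Q_l>4\sqrt{\log T}$, which takes at most $\log^*T+O(1)$ stages. W.h.p. every $g_t\le Q_l/2$. Then (8) gives $z_t\cdot p-H\le-1/(2b_{l-1})\le-1/T$. $\square$

### B.3 Placing tokens on a hyperplane

**Lemma 7.** *Suppose $u_t=e^{z_t\cdot p-H}\le1$ for all $t$, and let $Z$ be a fresh block with $d'\asymp n$ columns. Let $I\subset[0,1]$ be a fixed closed interval. Suppose a fixed open neighborhood $I'$ of $I$ contains at most $(1-\eta)d'$ of the $u_t$, for a fixed $\eta>0$. If $J^22^J\le\log T$, then $O(J^22^J)$ layers produce a vector $v$ in the block such that, w.h.p.,*

$$|z_t\cdot v-1|\le e^{-2^J}\log T\ \text{ when }u_t\in I,\qquad|z_t\cdot v|\le\log T\ \text{ for all }t.$$

*Proof.* Choose intervals $I'\supset I_0\supset\dots\supset I_J=I$, where $I_0$ is a fixed closed neighborhood of $I$ and successive intervals have margins of order $1/J$. Let $S_j=\{t:u_t\in I_j\}$. We identify functions of $u$ with diagonal matrices. We construct linear maps $\mathcal A_j$ such that

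$$\|(b-Z\mathcal A_jb)_{S_j}\|\le\epsilon_j\|b\|,\qquad\|Z\mathcal A_j\|_{\rm op}\le2M,\qquad\epsilon_j=\tfrac13e^{-2^j},\tag{9}$$

where $M$ is a constant.

**Base case.** Put $\Gamma=ZZ^\top/d'$. W.h.p. $\Gamma$ has bounded norm, and its principal submatrix on $\{t:u_t\in I'\}$ has smallest eigenvalue bounded below. Take a continuous $\omega$ with values in $[0,1]$, equal to 1 on $I_0$ and 0 off $I'$. Then $\mathcal K=\omega\Gamma\omega+1-\omega^2$ has spectrum in a fixed interval $[c,C]$.

The map $b\mapsto Z^\top\omega\mathcal K^{-1}\omega b/d'$ satisfies the first part of (9) with zero error, because $\omega=1$ on $S_0$. Approximate $\omega$, and the function $1/x$ on $[c/2,2C]$, by fixed polynomials. This gives $\mathcal A_0$, with $\|Z\mathcal A_0\|_{\rm op}\le M$. It can be evaluated in $O(1)$ layers from the vectors $Z^\top u^ib$, $i\le D_0$, for a constant $D_0$.

**Recursion.** Put $\epsilon'=\epsilon_{j-1}/(1+2M)$. By Fact 5, there is a polynomial $\omega_j$ of degree $O(J2^j)$, with values in $[0,1]$, that is at least $1-\epsilon'$ on $I_j$ and at most $\epsilon'$ off $I_{j-1}$. Define

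$$v'=\mathcal A_{j-1}b,\qquad b'=\omega_j(b-Zv'),\qquad\mathcal A_jb=v'+\mathcal A_{j-1}b'.$$

Splitting the entries into $S_{j-1}$ and its complement gives $\|b'\|\le2\epsilon_{j-1}\|b\|$. Moreover,

$$b-Z\mathcal A_jb=(1-\omega_j)(b-Zv')+(b'-Z\mathcal A_{j-1}b').$$

On $S_j$, this has norm at most $3\epsilon_{j-1}^2\|b\|=\epsilon_j\|b\|$. The operator norm bound grows by a factor $1+2\epsilon_{j-1}$, and the product of all these factors is less than 2. This proves (9).

**Cost.** Let $\mathcal A_j$ take as input the vectors $Z^\top u^ib$ for $i\le D_j$, where $D_j=D_{j-1}+\deg\omega_j=O(J2^j)$. After the first recursive call, query $Z^\top u^iZv'$ for $i\le D_j$. Linear combinations then give the input of the second call. The number of layers obeys $L_j\le2L_{j-1}+O(J2^j)$, so $L_J=O(J^22^J)$.

**Entrywise bounds.** Take $v=\mathcal A_J\mathbf 1$. Multiplying $Z$ on the left by a diagonal sign matrix $\Sigma$ preserves its law and replaces $Z\mathcal A_J$ by $\Sigma Z\mathcal A_J\Sigma$. So we may regard each entry of $Zv$, and of $\mathbf 1-Zv$, as a Rademacher sum up to sign. By (9), its coefficient vector has norm at most $2M$ in the first case. In the second case it has norm at most $\epsilon_J$, for $t\in S_J$. Hoeffding's inequality and a union bound finish the proof. $\square$

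### B.4 Proof of Theorem 2

We have $\mathcal Q(Q)<K\gamma$. For small $\eta>0$, cover $[Q-\eta,\infty)$ by $K$ closed intervals whose $2\eta$-neighborhoods each have Gaussian measure at most $\gamma-3\eta$.

**First stage.** Start from $p=\bar q_\star$. It satisfies (8) with $H=Q_1>Q$ large and $b_1=Q_1/2$. Apply Lemma 6 with $\eta n$ coordinates. Make the correction so small that at most $\eta n$ scores change by more than $\eta$, which is possible because the noise matrix has norm $O(\sqrt n)$.

All scores are now below $H$, and the relevant score is still $Q$. The $\eta$-neighborhood of each interval holds at most $(\gamma-2\eta+o(1))n$ scores. There remain $(\gamma-\eta+o(1))n$ fresh coordinates.

**Second stage.** Apply Lemma 7 to each interval, mapped by $s\mapsto e^{s-H}$ and intersected with $[0,1]$. Use the same remaining block each time, and call the resulting vectors $v_1,\dots,v_K$. Take

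$$k=\lceil(\log G)^{1/(K+1)}\rceil,\qquad\tau=3\eta^{-1}\log G,$$

and let $J$ be the least integer with $k2^J\ge\tau(H-Q)+3\log G$.

**Third stage.** With $\epsilon=1/\log T$, define

$$F(x)=e^{\tau(p\cdot x-Q)}\prod_{i=1}^K\left(\frac{1-e^{\epsilon(v_i\cdot x-1)}}{1-e^{-\epsilon}}\right)^{k}.$$

This is a sum of $(k+1)^K$ exponentials, and it equals 1 on the relevant tokens. On a noise token, the $i$th fraction is at most $C|v_i\cdot z_t-1|$ in absolute value.

Every noise token either has score below $Q-\eta$, or has its score in one of the $K$ intervals. Therefore

$$|F(z_t)|\le(C\log T)^{Kk}\max\big\{e^{-\tau\eta},\,e^{\tau(H-Q)-k2^J}\big\}\le G^{-2}.$$

Here $(C\log T)^{Kk}\le G$, because $\log G\ge(\log\log T)^3$.

With $(k+1)^K$ more layers, compute

$$\sum_t(\bar w_\star\cdot x_t)F(x_t)=\zeta TWy+\sum_t(\bar w_\star\cdot z_t)F(z_t).$$

The values $F(z_t)$ are independent of the coordinates $\bar w_\star\cdot z_t$. So the last sum is conditionally Gaussian, with standard deviation at most $\sqrt T/G^2$. The signal is $\zeta\sqrt T/G$. Predicting the sign has error at most $\mathcal Q(\zeta G)+o(1)=o(1)$.

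The total depth is $O(\log^*T+J^22^J+k^K)$, which is the stated bound. $\square$

### B.5 Proof of Theorem 3

Choose $c>0$ so small that $\min_\alpha\mathbb E(g+\alpha(h-Q)+c)_+^2<\gamma$. At the minimizer, put $U=g+\alpha(h-Q)+c$. As in Corollary 1,

$$\gamma>\mathbb EU_+^2=\mathbb P(U>0)+c\,\mathbb EU_+>\mathbb P(U>0).$$

There are polynomials $\Pi(x)=x+P(x)^2$ arbitrarily close to $x_+$ in the Sobolev space $W^{1,2}$ of the law of $U$. To see this, approximate $(-x)_+$ by the square of a smooth compactly supported function, and approximate that function by $P$ in $W^{1,4}$. Choose such a $\Pi$ with

$$\mathbb E\Pi'(U)^2<\delta:=\mathbb E\Pi(U)^2<\gamma.$$

Run the iteration of Fact 6 on a block of $\lfloor\delta n\rfloor$ coordinates, with $h_t=z_t\cdot\bar q_\star$ and $f(r,h)=\Pi(r+\alpha(h-Q)+c)$. Each $r_j$ is an entrywise polynomial in $h,Zv_1,\dots,Zv_j$, so each step takes $O(1)$ layers. The random starting vector can be fixed by averaging.

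Expand $f$ in Hermite polynomials of its first argument, and use $1-\varrho^m\le m(1-\varrho)$ for $|\varrho|\le1$. This gives

$$\mathbb E(U_{j+1}-U_j)^2\le\delta^{-1}\,\mathbb E\Pi'(U)^2\cdot\mathbb E(U_j-U_{j-1})^2.$$

After a constant number $j$ of steps, $\Delta=r_{j+1}-r_j$ therefore has arbitrarily small empirical fourth moment.

Put $p=v_{j+1}+\alpha\bar q_\star$. The relevant tokens have score $H=\alpha Q$. Since $\Pi(x)\ge x$,

$$z_t\cdot p-H\le\Delta_t-c\le-\frac c2+\frac{\Delta_t^2}{2c}.$$

Take a fresh block with half of the remaining coordinates. Subtract $2Z^\top a/d'$ from $p$, where $a_t=\Delta_t^2/(2c)$. By (7), we obtain $z_t\cdot p-H\le-c/2+\sigma(g_t)_+$, with $\sigma$ as small a constant as we wish. This is (8) with $Q_1=c/(2\sigma)$ and $b_1=Q_1/(2\sigma)$.

Lemma 6 now puts every noise score at least $1/T$ below the relevant score. One more layer, with prompt $T^2p$, returns $q_\star+yw_\star$ up to an error smaller than every inverse polynomial. Its inner product with $w_\star$ has sign $y$ w.h.p. $\square$

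## C Useful facts

**Fact 1** (Gordon's inequality, as in [22]). Let $Z,g,g'$ have independent standard Gaussian entries, and let $\psi$ be continuous. For $v,b$ ranging over compact sets,

$$\mathbb P\Big(\min_v\max_b\,b^\top Zv+\psi(v,b)<s\Big)\le2\,\mathbb P\Big(\min_v\max_b\,\|v\|\,g\cdot b+\|b\|\,g'\cdot v+\psi(v,b)\le s\Big).$$

In Lemma 1 we apply this separately to the two compact sets of $v$ that correspond to $\alpha=\pm\sqrt{1-\|v\|^2}$.

**Fact 2** ([15]; [1, Theorem 8.14]). Suppose membership in a family of sets with $p$ real parameters is decided by $m$ arithmetic operations, exponentiations and comparisons. Then its VC dimension is $O(p^2m^2)$.

**Fact 3** (Turán–Nazarov [18]). Let $f(s)=\sum_{i\le N}c_ie^{\lambda_is}$ with real $\lambda_i$. For an interval $I$ and a measurable $S\subset I$ of positive length,

$$\sup_I|f|\le e^{|I|\max_i|\lambda_i|}\,(C|I|/|S|)^{N-1}\sup_S|f|.$$

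**Fact 4** ([6]). For such an $f$ and every $r>0$, $|f'(0)|\le(2N/r)\sup_{[-r,r]}|f|$.

**Fact 5** (from the approximation of the sign function in [13]). Let $I\subset[0,1]$ be an interval and $\epsilon,\eta\in(0,1/2)$. Some polynomial of degree $O(\eta^{-1}\log(1/\epsilon))$ maps $[0,1]$ into $[0,1]$, is at least $1-\epsilon$ on $I$, and is at most $\epsilon$ at points of $[0,1]$ whose distance from $I$ is at least $\eta$.

**Fact 6** (State evolution; [4], [23, Theorem 2.10]). Let $Z\in\mathbb R^{n\times d'}$ and $h\in\mathbb R^n$ have standard Gaussian entries, and let $v_1\sim\mathcal N(0,I/d')$. Suppose these are independent and $d'/n\to\delta$. Let $f$ be a polynomial in two variables. With its arguments taken as independent standard normals, suppose $\mathbb Ef^2=\delta$, and put $b=\mathbb E\partial_1f/\delta$. Define

$$r_1=Zv_1,\qquad v_{j+1}=bv_j-Z^\top f(r_j,h)/d',\qquad r_{j+1}=Zv_{j+1}+f(r_j,h).$$

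For fixed $j$, all empirical moments of $(h,r_1,\dots,r_j)$ converge in probability to those of a centered Gaussian vector $(U_0,U_1,\dots,U_j)$ with unit variances. Here $U_0$ is independent of the rest, and for $i,i'\ge1$,

$$\mathbb EU_{i+1}U_{i'+1}=\mathbb E\big[f(U_i,U_0)f(U_{i'},U_0)\big]/\delta.$$
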